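# Worst Case Analysis of Set Covering Heuristics in Terms of the Number of Rows

Claude

*Autonomous unpublished manuscript*

Ho [10] studied heuristics that rank columns by a function $f(c,k)$ of their cost and the number of new rows they cover. He showed that none beats the greedy function $c/k$ when problems are measured by their largest column sum. We measure problems by their number of rows $m$, for which the greedy bound is $\ln m+O(1)$. Rounding $c/k$ suitably and breaking ties in favor of large $k$ lowers the bound to $\ln m-(\frac12-o(1))\ln\ln m$. If ties are decided by $c$ and $k$ and then by column index, no single function achieves a coefficient above $\frac12$ for all large $m$, and no function $c/g(k)$ achieves a positive one. When $f$ may depend on $m$, the best coefficient is $1$, attained by $c/k^{1+1/\ln m}$. Both upper bounds hold against the linear programming relaxation.

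*Key words:* Set Covering, Greedy Heuristics, Evaluation Functions, Worst Case Analysis.

## 1. Introduction

Chvátal [4] proved that the greedy heuristic for Set Covering has the tight bound $H(d)=\sum_{i=1}^d 1/i$, where $d$ is the largest column sum. Ho [10] showed that no other function of cost and coverage improves this bound. Their examples differ in size. Chvátal needs only $d$ rows, so the greedy bound for $m$ rows is exactly $H(m)$. Ho needs about $d^2$ rows, which yields a lower bound of only about $\frac12\ln m$. We ask whether the greedy function is still the best one when rows are counted. It is not, and we determine to second order how much can be gained.

The leading term $\ln m$ cannot be lowered by a constant factor in polynomial time unless $\mathrm P=\mathrm{NP}$ [6]. For unit costs, Slavík [11] found the greedy bound to be $\ln m-\ln\ln m+\Theta(1)$, and Angelopoulos and Borodin [1] extended the lower bound to priority algorithms. For arbitrary costs, the methods of [7, 9] improve $H(d)$ by an amount that tends to zero. The reduction of Cygan et al. [5], with dynamic programming on the last $\log m$ rows, gives $\ln m-\ln\ln m+O(1)$ against the integer optimum. For arbitrary costs, the best published bounds that we know for a heuristic in Ho's class, or against the linear relaxation, are $\ln m+O(1)$.

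The problem is
$$\operatorname{Min}\{cx\mid Ax\ge \mathbf 1,\ x\text{ binary}\},\tag{1}$$
where $A$ is a 0–1 matrix with no zero row and all costs $c_j$ are positive. We write $M$ for the set of rows and $M_j$ for the set of rows covered by column $j$. The values of the heuristic cover, of (1), and of its linear relaxation are $Z_{\rm heu}$, $Z_{\rm opt}$ and $Z_{\rm LP}$.

For the heuristic defined by $f$, let $Q_f(m)$ be the supremum of $Z_{\rm heu}/Z_{\rm opt}$ over problems with at most $m$ rows. We call
$$\beta(f)=\liminf_{m\to\infty}\frac{\ln m-Q_f(m)}{\ln\ln m}$$
the *saving* of $f$. Under the tie breaking convention of Section 2, the results are as follows.

| Functions allowed | Largest saving | Attained by |
|---|---|---|
| $c/g(k)$, independent of $m$ (Theorem 1) | $0$ | $c/k$ |
| any $f(c,k)$, independent of $m$ (Theorems 2, 3) | $1/2$ | $c/k$ rounded up, ties to larger $k$ |
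| any $f(c,k)$, chosen knowing $m$ (Theorem 4) | $1$ | $c/k^{1+1/\ln m}$ |

As in [10], the lower bounds assume no continuity or monotonicity of the function.

## 2. Algorithm I

We keep the name that this class of heuristics has in [10].

*Step 0.* Put $R_1=M$ and $r=1$.

*Step 1.* If $R_r$ is empty, return the selected columns. Otherwise put $k_{rj}=|M_j\cap R_r|$. Among the columns with $k_{rj}\ge1$, select a column $j^*$ that minimizes $f(c_j,k_{rj})$.

*Step 2.* Put $R_{r+1}=R_r\setminus M_{j^*}$, increase $r$ by one and repeat Step 1.

Ties may be broken by a fixed secondary ranking of the pairs $(c,k)$. We regard this ranking as part of $f$, and in the lower bounds we compare values of $f$ in the refined order. Any remaining tie goes to the column of smallest index.

We call $c/k$ the *price* of the pair $(c,k)$. Put
$$F(a,q)=\min_{1\le k\le q}f(a,k),$$
and say that $(c,k)$ *precedes* $(a,q)$ if $f(c,k)\le F(a,q)$. It then precedes $(a,q')$ for all $q'\le q$. For $p\ge1$ let
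$$B_p=\{2^{p-1}+1,\dots,2^p\},\qquad h_p=\sum_{q\in B_p}\frac1q,$$
so that $\ln2-2^{-p}\le h_p\le\ln2$.

All our lower bounds come from one family of examples. Its layout follows the unit cost examples of [11]. The minimum in $F$ is a version of Ho's device for handling functions that are not monotone.

**Lemma 1.** *Let $a>0$, and let $s\ge0$ and $P>p_0\ge0$ be integers. For $p_0<p\le P$ let $\ell_p$ be nondecreasing integers with $2\le\ell_p\le p+s$, and put $K_p=2^{p+s-\ell_p}$. Suppose that for each such $p$ and each $q\in B_p$ we are given a pair $(c,k)$ that precedes $(a,q)$, has $k\le K_p$, and has price at least $\rho_qa/q$, where $\rho_q\ge0$. Then*
$$Q_f(2^{P+s})\ge\sum_{p_0<p\le P}\Big(\sum_{q\in B_p}\frac{\rho_q}{q}-2^{2-\ell_p}\max_{q\in B_p}\rho_q\Big).\tag{2}$$

**Proof.** Let $t=2^s$ and take the rows $1,\dots,t2^P$. Each residue class modulo $t$ is a *reference column* of cost $a$. Thus $Z_{\rm opt}\le ta$.

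The other columns are called *decoys* and receive the smallest indices. To build them, start with $u=t2^P$ and repeat the following until $u=0$. Let $q=\lceil u/t\rceil$.

- If $q\in B_p$ with $p>p_0$, let $(c,k)$ have the highest price among the pairs given for $q'\in B_p$, $q'\ge q$.
- Otherwise let $(c,k)=(a,k)$ attain $F(a,q)$.

In both cases $(c,k)$ precedes $(a,q)$ and $k\le u$. Add a decoy of cost $c$ on the rows $u-k+1,\dots,u$, and replace $u$ by $u-k$. The decoys partition the rows.

*Claim: the heuristic selects exactly the decoys.* Suppose it has selected only decoys so far. Take the earliest built decoy not yet selected, and say it was built at $u$. None of its rows is covered, and all rows above $u$ are. Each reference column therefore has at most $\lceil u/t\rceil$ uncovered rows and cannot be preferred to this decoy. The claim follows by induction.

Charge each row the price of its decoy. Fix $p>p_0$ and a row $i$ with $t2^{p-1}<i\le t2^p-2K_p$. Let its decoy be built at $u$, with $\lceil u/t\rceil\in B_{p'}$. Since $K_{p'}\le t2^{p'-2}$, the decoy contains only rows above $t2^{p'-2}$, so $p'\in\{p,p+1\}$. Since $K_{p+1}\le2K_p$, we get $u<i+2K_p\le t2^p$. Hence $p'=p$, and row $i$ is charged at least $\rho_{q'}a/q'$ for $q'=\lceil(i+2K_p)/t\rceil$.

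As $i$ varies, $i+2K_p$ runs over all but $2K_p$ of the integers in $(t2^{p-1},t2^p]$. These rows are thus charged at least
$$ta\sum_{q\in B_p}\frac{\rho_q}{q}-2K_p\,\frac{a}{2^{p-1}}\max_{q\in B_p}\rho_q .$$
Summing over $p$ and dividing by $ta$ gives (2). ∎

By continuity of (2), it is enough to have pairs of price at least $(1-\epsilon)\rho_qa/q$ for every $\epsilon>0$. The heuristic cover in the lemma is a partition, so all our lower bounds persist if redundant columns are deleted at the end.

Theorems 1 and 3 use the same parameters. Suppose $\beta(f)>\gamma>0$. Choose $\alpha\in(1,2)$ with $\alpha\gamma<\beta(f)$, and put
$$\ell_p=\lceil\alpha\log_2p\rceil,\qquad P_Y=\lfloor2^{Y/\alpha}\rfloor=\max\{p\mid\ell_p\le Y\}.$$
Then $\sum_p2^{-\ell_p}<\infty$. Fix $p_0$ so that $4\le\ell_p\le p/4$ for $p>p_0$. As $\alpha\log_2(4/3)<1$,
$$\ell_{p'}\le\ell_p\le\ell_{p'}+1\qquad\text{if }p>p_0\text{ and }p-\ell_p\le p'\le p.\tag{3}$$
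For large $m$ we have $Q_f(m)\le\ln m-\alpha\gamma\ln\ln m$. Since $Q_f$ is nondecreasing, it is finite for every $m$. Consequently
$$\frac{Q_f(2^{P_Y+s})}{\ln2}\le P_Y+s-\gamma Y+O(1),\tag{4}$$
uniformly in the integers $s\ge0$ and $Y\ge1$.

We first treat quotients, the type of function tested by Balas and Ho [2].

**Theorem 1.** *Let $f(c,k)=c/g(k)$, where $g$ is any positive function independent of $m$. Then $\beta(f)\le0$.*

**Proof.** Suppose $\beta(f)>\gamma>0$. Put
$$\varphi(p)=\ln\max_{k\le2^p}\frac{g(k)}k,\qquad \Delta_i=\varphi(i+1)-\varphi(i)\ge0.$$
For $q\in B_p$ and $k'\le q$ we have $a/g(k')\ge ae^{-\varphi(p)}/q$. Let $k\le K_p$ maximize $g(k)/k$. Every pair $(c,k)$ with $c<g(k)ae^{-\varphi(p)}/q$ precedes $(a,q)$. Lemma 1 therefore applies with $\rho_q=\exp(\varphi(p+s-\ell_p)-\varphi(p))$ on $B_p$.

The $p$th term of (2) is at least $\rho_q(1-\epsilon_p)\ln2$, where the numbers $\epsilon_p=(2^{-p}+2^{2-\ell_p})/\ln2$ are summable and less than $\frac12$. From $y\ge1+\ln y$ and (4) we obtain a constant $C>0$ such that
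$$\sum_{p_0<p\le P_Y}\big(\varphi(p+s-\ell_p)-\varphi(p)\big)\le s-\gamma Y+C\qquad(s\ge0,\ Y\ge1).\tag{5}$$

First take $s=0$ and expand the left side in increments. By (3), each $-\Delta_i$ occurs at most $\ell_i+1$ times. Hence
$$G(Y):=\sum_{2\le i\le P_Y}(\ell_i+1)\Delta_i\ge\gamma Y-C.$$
With $G(0)=0$, summation by parts gives
$$\varphi(P_T+1)-\varphi(2)=\sum_{Y=1}^T\frac{G(Y)-G(Y-1)}{Y+1}\ge\sum_{Y=1}^T\frac{G(Y)}{(Y+1)(Y+2)}\ge\gamma\ln T-O(1).\tag{6}$$

Next take $s=2Y$. Each term on the left of (5) is at least $\varphi(p+Y)-\varphi(p)$, so each $\Delta_i$ with $p_0+Y\le i\le P_Y$ occurs at least $Y$ times. Hence
$$\varphi(P_Y+1)\le\varphi(p_0+Y)+2+C.$$
The choice $Y=\ell_p$ gives $\varphi(p)\le\varphi(p_0+\ell_p)+2+C$. Iterating, we get $\varphi(p)=O(\log^*p)$, where $\log^*$ is the iterated logarithm. Then $\varphi(P_T+1)=O(\log^*T)$, contrary to (6). ∎

## 3. Rounded prices: Algorithm I.1

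A positive saving requires a function that is not a quotient. Define the mesh
$$\mu(z)=2^{-\lfloor\log_2(1+z)\rfloor}\ln2\quad(z\ge0),\qquad\mu(z)=\ln2\quad(z<0),$$
and the grids $\Lambda_k=\{e^{i\mu(\ln k)}\mid i\in\mathbf Z\}$. The grids are nested: $\Lambda_k\subseteq\Lambda_{k+1}$.

**Algorithm I.1.** In Step 1, let $f(c,k)$ be the smallest element of $\Lambda_k$ that is at least $c/k$. Break ties in favor of the larger $k$.

In other words, $\log_2(c/k)$ is rounded up to $\lfloor\log_2(1+\ln k)\rfloor$ binary places. Grouping columns of similar price is a familiar way to gain speed at some loss in the bound; see [3]. Here it improves the bound.

The function $\mu$ is nonincreasing, and for $z\ge0$
$$\mu(z)\le\frac{2\ln2}{1+z},\qquad\int_0^z\mu=\ln(1+z)+O(1),\qquad\int_0^\infty\mu^2<\infty.\tag{7}$$
We need two further facts. With $u_r=|R_r|$, every fractional cover $x$ satisfies
$$u_r\le\sum_jx_jk_{rj}.\tag{8}$$
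Also, if a fraction $\delta$ of $u$ uncovered rows becomes covered and $u'$ rows remain, then
$$\delta+\delta^2/2\le\min\{3/2,\ \ln(u/u')\},\tag{9}$$
where $\ln(u/0)=\infty$. The term $\delta^2/2$ is also what underlies Slavík's bound for unit costs. Rounding lets us use it for arbitrary costs, because rows are covered in a limited number of batches of equal rounded price.

**Theorem 2.** *On problems with at most $m$ rows, $m\ge16$, Algorithm I.1 satisfies*
$$\frac{Z_{\rm heu}}{Z_{\rm LP}}\le\ln m-\tfrac12\ln\ln m+\tfrac12\ln\ln\ln m+O(1),$$
*where the constant is absolute.*

**Proof.** Let $L=\ln m$ and let $x$ be an optimal fractional cover. Divide all costs and all grids by $Z_{\rm LP}$. This does not change the run, and on a logarithmic scale it only translates the grids. The weights $w_j=c_jx_j$ now sum to $1$.

*(a) Stages.* Since the grids are nested, the rounded price of a column never decreases during the run. A *stage* is a maximal sequence of iterations whose selected columns have the same rounded price. We index a stage by its first iteration $r$. Let $\lambda_r$ be its rounded price, $\kappa_r$ the number of new rows covered by its first column, and $\delta_r$ the fraction of $R_r$ covered by the whole stage. The $\lambda_r$ are distinct, and $\delta_r\ge\kappa_r/u_r$. The stage costs at most $V_r\delta_r$, where $V_r=\lambda_ru_r$.

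Put $\theta_{rj}=\lambda_rk_{rj}/c_j$. If $k_{rj}\ge1$, column $j$ has rounded price at least $\lambda_r$, so
$$\theta_{rj}<e^{\mu(\ln k_{rj})}\le2\qquad\text{and}\qquad\lambda_r<2c_j.\tag{10}$$
If $k_{rj}>\kappa_r$, the tie breaking rule shows that its rounded price exceeds $\lambda_r$. As $\lambda_r\in\Lambda_{\kappa_r}\subseteq\Lambda_{k_{rj}}$, its true price also exceeds $\lambda_r$. Thus
$$\theta_{rj}>1\quad\text{implies}\quad k_{rj}\le\kappa_r.\tag{11}$$
By (8) and (10),
$$V_r\le\sum_jw_j\theta_{rj}\le2.\tag{12}$$

*(b) Reduction to one column.* Partition $(0,1]$ into consecutive intervals of lengths $w_j$, in order of decreasing cost. Let $j(v)$ be the column whose interval contains $v$. The columns with $2c_j>\lambda_r$ occupy an initial interval, say of length $U_r$. Beyond it $\theta_{r,j(v)}=0$, by (10). We have
$$V_r\le\int_0^{\min(V_r,U_r)}\max\{1,\theta_{r,j(v)}\}\,dv.$$
This is immediate if $V_r\le U_r$, and follows from (12) otherwise. The stages with $\lambda_r\le1/m$ cost at most $1$ together. Therefore
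$$Z_{\rm heu}\le1+\int_0^1\Phi(v)\,dv,\qquad\Phi(v)=\sum_{r\in I(v)}\delta_r\max\{1,\theta_{r,j(v)}\},\tag{13}$$
where $I(v)$ consists of the stages with $V_r\ge v$ and $1/m<\lambda_r<2c_{j(v)}$.

Fix $v$ with $I(v)\ne\emptyset$. From now on $r\in I(v)$. Write
$$j=j(v),\quad b=c_j,\quad s=\max\{0,\ln(1/b)\},\quad L'=L+\ln2,$$
$$z_r=\ln(2/\lambda_r),\quad\mu_r=\mu(z_r),\quad\eta_r=\delta_r+\delta_r^2/2,\quad C_v=\tfrac32+\ln(2/v).$$
From $v\le V_r\le2$ and $1/m<\lambda_r<2b$ we get
$$\ln u_r\le z_r\le\ln u_r+\ln(2/v),\qquad s\le z_r\le L'.\tag{14}$$

*(c) Two summation bounds.* Let $J$ be an interval, and consider the stages with $z_r\in J$. By (9) and (14), the $\eta_r$ of all but the last of them sum to at most $|J|+\ln(2/v)$. Including the last, they sum to at most $|J|+C_v$. Integrating over level sets gives, for every monotone $\omega:J\to[0,1]$,
$$\sum_{z_r\in J}\eta_r\,\omega(z_r)\le\int_J\omega+C_v.\tag{15}$$

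Next, $\ln\kappa_r\le z_r$, so $\mu(\ln\kappa_r)$ is a multiple of $\mu_r$. Consider the part of $[s,L']$ on which $\mu=2^{-h}\ln2$, and let $l\le2^h$ be its length. The $z_r$ in this part are distinct points of one translate of $\mu\mathbf Z$, so there are at most $l/\mu+1$ of them. Their values $\mu^2/(2(1-\mu))$ sum to at most $l\mu/2+O(2^{-h})$. Summing over $h\ge0$,
$$\sum_r\frac{\mu_r^2}{2(1-\mu_r)}\le\frac12\int_s^{L'}\mu+O(1).\tag{16}$$

*(d) A bound for each stage.* Let $X=s+50e^s$ and $\xi(z)=e^{\mu(z-s-1)}-1$. The function $\xi$ is nonincreasing with values in $[0,1]$. We claim that
$$\delta_r\max\{1,\theta_{rj}\}\le(1-\mu_r)\eta_r+\frac{\mu_r^2}{2(1-\mu_r)}+\eta_r\,\xi(z_r)\,\mathbf 1[z_r<X].\tag{17}$$

*Case 1.* $\theta_{rj}\le1$. The claim follows from
$$\delta_r-(1-\mu_r)\eta_r=\mu_r\delta_r-\tfrac12(1-\mu_r)\delta_r^2\le\frac{\mu_r^2}{2(1-\mu_r)},\tag{18}$$
which holds for every stage.

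*Case 2.* $\theta_{rj}>1$. Then $k_{rj}>b/\lambda_r$, so $\ln k_{rj}\ge z_r-s-1$. By (10), $\theta_{rj}\le1+\xi(z_r)$.

*Subcase 2.1.* $z_r<X$. Use (18) and $\delta_r\le\eta_r$.

*Subcase 2.2.* $z_r\ge X$. As $b\ge e^{-s}$, (7) gives $\mu_r\le\mu(z_r-s-1)\le b/32$, and hence $\xi(z_r)\le b/16$. By (11) and (12),
$$\delta_r\ge k_{rj}/u_r>b/V_r\ge b/2.$$
In particular $b<2$, and
$$\delta_r\theta_{rj}\le\delta_r\Big(1+\frac b{16}\Big)\le\delta_r\Big(1-\frac b{16}\Big)\Big(1+\frac b4\Big)\le(1-\mu_r)\eta_r.$$
This proves (17).

*(e) Summation.* Sum (17), using (15) for its first and third terms and (16) for its second. We obtain
$$\Phi(v)\le L'-s-\frac12\int_s^{L'}\mu+\int_s^{\min(X,L')}\xi+2C_v+O(1).$$
By (7), the first integral is $\ln L-\ln(1+s)+O(1)$. Since $e^\mu-1\le\mu+\mu^2$, the second is at most $\min\{s,\ln L\}+O(1)$. Thus
$$\Phi(v)\le L-\tfrac12\ln L+\Big[\tfrac12\ln(1+s)-s+\min\{s,\ln L\}\Big]+2C_v+O(1).$$
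The bracket is largest at $s=\ln L$, where it equals $\frac12\ln(1+\ln L)$. Since $\int_0^1C_v\,dv$ is an absolute constant, (13) completes the proof. ∎

No other function has a larger saving. The reason is that $f$ must rank any two pairs one way or the other. A bias toward large columns helps against the examples of Lemma 1 with small $s$, and hurts against those with large $s$. The proof balances the two effects.

**Theorem 3.** *Every function $f$ independent of $m$ has $\beta(f)\le\frac12$. That is, for each $\epsilon>0$ there are infinitely many $m$ with*
$$Q_f(m)>\ln m-(\tfrac12+\epsilon)\ln\ln m.$$

**Proof.** Suppose $\beta(f)>\gamma>\frac12$, and take the parameters of (3) and (4).

*(a) Averaging over costs.* For every $(a,q)$, the pair $(c,1)$ precedes $(a,q)$ when $c<a/(qQ_f(q))$. Otherwise $f(a,k)<f(c,1)$ for some $k\le q$. The problem with $k$ rows, one full column of cost $a$, and $k$ singletons of cost $c$ would then have a ratio above $Q_f(q)$.

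For $K\ge1$, take the supremum of
$$\ln\frac{c/k}{a/q}$$
over the pairs that precede $(a,q)$ and have $k\le K$. Let $\sigma(a,q,K)$ be this supremum clipped to $[-1,1]$. It is nondecreasing in $K$. Lemma 1 applies with $\rho_q=1+\sigma(a,q,K_p)$: if $\sigma>-1$ we use $e^\sigma\ge1+\sigma$, and if $\sigma=-1$ we use the pair $(c,1)$ above.

For a positive integer $\nu$, average $\sigma(a,q,K)$ over the costs $a=e^{i/\nu}$, $1\le i\le\nu^2$. By a diagonal argument, these averages converge for all $(q,K)$ along some sequence $\nu\to\infty$. Call the limits $\bar\sigma(q,K)$.

*Claim: if $q'\le K$ and $q\le K'$, then*
$$\bar\sigma(q,K)+\bar\sigma(q',K')\ge0.\tag{19}$$

Let $a=e^{i/\nu}$, $a'=e^{i'/\nu}$ and $\tau=\ln\frac{a'/q'}{a/q}$, and assume $|\tau|\le1$. If $F(a',q')\le F(a,q)$, the pair $(a',k)$ attaining $F(a',q')$ precedes $(a,q)$. It has $k\le K$ and price at least $a'/q'$, so $\sigma(a,q,K)\ge\tau$. Otherwise, by symmetry, $\sigma(a',q',K')\ge-\tau$.

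For fixed $q,q'$ there are $2\nu^3+O(\nu^2)$ pairs $(i,i')$ with $|\tau|\le1$. For each $i$, the first conclusion holds for at most $\nu(1+\sigma(a,q,K))+1$ of them. For each $i'$, the second holds for at most $\nu(1+\sigma(a',q',K'))+1$ of them. Add these counts, divide by $\nu^3$ and pass to the limit. This proves (19).

*(b) A system of inequalities.* For $p,p'\ge1$ define
$$D(p,p')=\frac1{h_p}\sum_{q\in B_p}\frac{\bar\sigma(q,2^{p'})}q .$$
Then $|D|\le1$, and $D$ is nondecreasing in $p'$. Averaging (19) over $q\in B_p$ and $q'\in B_{p'}$ gives
$$D(p,p')+D(p',p)\ge0.\tag{20}$$
In particular $D(p,p)\ge0$. Hence $E(p,r)=D(p,p+r)$ is nonnegative and nondecreasing for $r\ge0$.

Average (2) over the same costs, pass to the limit and compare with (4). The errors $2^{-\ell_p}$ and $\ln2-h_p$ are summable, so for some constant $C$
$$S(s,Y):=\sum_{p_0<p\le P_Y}D(p,p+s-\ell_p)\le s-\gamma Y+C\qquad(s\ge0,\ Y\ge1).\tag{21}$$

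*(c) Combining the inequalities.* Let $W(y)=1/(y(y+1))$ and
$$\Sigma_T=\sum_{Y=1}^T\big(W(Y)-W(Y+1)\big)\sum_{s=1}^YS(s,Y).$$
By (21),
$$\Sigma_T\le\sum_{Y=1}^T\frac{Y(Y+1)-2\gamma Y^2+2CY}{Y(Y+1)(Y+2)}=(1-2\gamma)\ln T+O(1).\tag{22}$$
This tends to $-\infty$. We show that $\Sigma_T$ is nevertheless bounded below.

For $p_0<p\le P_T$ and $1\le s\le T$, the term $D(p,p+s-\ell_p)$ has the nonnegative coefficient $W(\max\{s,\ell_p\})-W(T+1)$ in $\Sigma_T$. The terms with $s=\ell_p$ are nonnegative, and we discard them. We assign each remaining term to an index, as follows.

*Case 1.* $s=\ell_p+r$ with $r\ge1$. The term contributes $(W(\ell_p+r)-W(T+1))E(p,r)$. Assign it to $p$.

*Case 2.* $s=\ell_p-r$ with $1\le r\le\ell_p-1$. Assign the term to $p'=p-r$. By (3), $r\le\ell_{p'}\le\ell_p$. By (20), the term contributes at least $-W(\ell_{p'})E(p',r)$. Each pair $(p',r)$ arises at most once. The terms with $p'\le p_0$ have $p\le4p_0/3$, so together they contribute $O(1)$.

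Now fix $p$ with $p_0<p\le P_T$. Put $y=\ell_p$ and $E_r=E(p,\min\{r,y\})$. Since $TW(T+1)+\sum_{s>T}W(s)\le2/T$, the terms assigned to $p$ contribute at least
$$\sum_{r\ge1}W(y+r)E_r-W(y)\sum_{r=1}^yE_r-\frac2T\,E(p,y).\tag{23}$$
The sequence $E_r$ is a nonnegative combination of the sequences $\mathbf 1[r\ge i]$, $1\le i\le y$. For each such $i$,
$$\sum_{r\ge i}W(y+r)=\frac1{y+i}\ge\frac{y+1-i}{y(y+1)}=\sum_{r=i}^yW(y),$$
because $(y+i)(y+1-i)=y(y+1)-i(i-1)$. Hence (23) is at least $-2E(p,\ell_p)/T$.

Finally, $E(p,\ell_p)\le D(p,p+2T-\ell_p)$ for $p\le P_T$. Using (21) once more,
$$\Sigma_T\ge-\frac2T\,S(2T,T)-O(1)\ge-O(1).$$
This is incompatible with (22). ∎

## 4. Extensions: Algorithm I.2

We now allow the function to depend on $m$. A quotient is then optimal up to an additive constant. Greedy rules with an adjustable exponent have been studied for other problems as an object of parameter tuning [8]. Here one explicit exponent suffices.

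**Algorithm I.2.** In Step 1, use $f(c,k)=c/k^{1+\epsilon}$ with $\epsilon=1/\ln m$.

**Theorem 4.** (i) *On problems with at most $m$ rows, $m\ge8$, Algorithm I.2 with any tie breaking satisfies*
$$\frac{Z_{\rm heu}}{Z_{\rm LP}}\le\ln m-\ln\ln m+6.$$
(ii) *There is an absolute constant $C$ such that $Q_f(m)\ge\ln m-\ln\ln m-C$ for all $f$ and all $m\ge8$.*

Part (ii) is in substance the unit cost bound of [1, 11]. We include it because it follows at once from Lemma 1.

**Proof.** (i) Let $L=\ln m>2$. Scale the costs so that $Z_{\rm LP}=1$, and put $w_j=c_jx_j$ for an optimal fractional cover $x$. At iteration $r$, let $\lambda_r$ be the minimum value of $f$ and let $\delta_r$ be the fraction of $R_r$ that is covered. The selected column costs $V_r\delta_r^{1+\epsilon}$, where now $V_r=\lambda_ru_r^{1+\epsilon}$.

Every column satisfies
$$\lambda_rk_{rj}\le\lambda_rk_{rj}^{1+\epsilon}\le c_j .$$
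By (8), $\lambda_ru_r\le1$, and so $V_r\le m^\epsilon=e$. Moreover $k_{rj}=0$ when $c_j<\lambda_r$. Jensen's inequality applied to (8) therefore gives
$$V_r\le\lambda_r\sum_jw_j\Big(\frac{k_{rj}}{c_j}\Big)^{1+\epsilon}\le\sum_{j:\,c_j\ge\lambda_r}w_jc_j^{-\epsilon}.\tag{24}$$
Let $\Gamma=(2\epsilon)^\epsilon\le1$. Concavity of $y^\epsilon$ gives $(\delta/(2\epsilon))^\epsilon\le1+\delta/2$. With (9),
$$\delta_r^{1+\epsilon}\le\Gamma\ln(u_r/u_{r+1}).\tag{25}$$

Starting at $0$, lay out intervals of lengths $w_jc_j^{-\epsilon}$ in order of decreasing cost. Let $j(v)$ be the column whose interval contains $v$. If $V_r>v>0$, then (24) gives $c_{j(v)}\ge\lambda_r$, and hence $u_r^{1+\epsilon}>v/c_{j(v)}$. Apply (25) to all but the last iteration with $V_r>v$, and bound the last term by $1$. Writing $y^+=\max\{y,0\}$, we obtain
$$\sum_{r:\,V_r>v}\delta_r^{1+\epsilon}\le1+\Gamma\Big(L+\frac{\ln c_{j(v)}}{1+\epsilon}\Big)^++\Gamma\Big(\ln\frac1v\Big)^+ .$$
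Integration over $0<v<\max_rV_r\le e$ yields
$$Z_{\rm heu}\le e+1+\Gamma\sum_jw_jc_j^{-\epsilon}\Big(L+\frac{\ln c_j}{1+\epsilon}\Big)^+ .$$
For any $c>0$, put $y=L+(\ln c)/(1+\epsilon)$. Then
$$c^{-\epsilon}y=e^{1+\epsilon}\,y\,e^{-\epsilon(1+\epsilon)y}\le\frac{Le^\epsilon}{1+\epsilon}\le L+\epsilon .$$
Also
$$\Gamma L=L\exp\Big(-\frac{\ln(L/2)}L\Big)\le L-\ln\frac L2+\frac{\ln^2(L/2)}{2L}\le L-\ln L+\ln2+e^{-2}.$$
Since $\sum_jw_j=1$ and $e+1+\frac12+\ln2+e^{-2}<6$, part (i) follows.

(ii) We may assume that $m$ is large. In Lemma 1 take $s=\lceil\log_2\ln m\rceil$, $P=\lfloor\log_2m\rfloor-s$, $p_0=0$ and $\ell_p=s$. Then $K_p=2^p$, and the pairs attaining $F(a,q)$ allow $\rho_q=1$. Hence
$$Q_f(m)\ge H(2^P)-1-4P2^{-s}\ge\ln m-\ln\ln m-O(1).\qquad∎$$

Both upper bounds extend to submodular covering. Let $\psi$ be an integer valued, nondecreasing, submodular function on sets of columns, with $\psi(\emptyset)=0$ and maximum value at most $m$. We seek a cheapest set on which $\psi$ attains its maximum. Algorithm I is run with $k_{rj}=\psi(S_r\cup\{j\})-\psi(S_r)$, where $S_r$ is the set selected before iteration $r$. Expressed in $m$, Wolsey's greedy bound [12] is $H(m)$.

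**Corollary.** *For this problem, the bounds of Theorems 2 and 4(i) hold with $Z_{\rm opt}$ in place of $Z_{\rm LP}$.*

**Proof.** Put $u_r=\max\psi-\psi(S_r)$. The two proofs use only (8) and the following facts: the $k_{rj}$ are nonnegative integers that do not increase with $r$; $u_1\le m$; and $u_{r+1}=u_r-k_{rj^*}\ge0$. These facts hold here. Submodularity gives (8) for the incidence vector $x$ of an optimal solution. ∎

## 5. Conclusion

The optimality of the greedy function in Ho's class depends on how problems are measured. In terms of the number of rows, the best function chosen with knowledge of $m$ saves $\ln\ln m+O(1)$ over the greedy bound. The best single function saves asymptotically half of this, and a fixed quotient $c/g(k)$ saves no positive fraction of it. Theorem 4 also bounds the integrality gap of (1) by $\ln m-\ln\ln m+6$ for arbitrary positive costs and $m\ge8$.

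The improvements are asymptotic, and we have not optimized the additive constants. Theorems 1 and 3 give bad examples for infinitely many $m$, so they do not exclude a single function that does better along some sequence of sizes. The order of the next term after $\frac12\ln\ln m$ remains open.
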